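# Mixture-Greedy as a Pólya Urn: For How Long Can Generator Diversity Replace UCB?

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing a mixture of generative models from their samples is a multi-armed bandit problem. Dibaei Nia and Farnia (2026) observed that *Mixture-Greedy*, which has no exploration bonus, solves it well in practice. Their guarantees require an interior optimal mixture and a long warm start. We remove both conditions and determine the worst-case regret of Mixture-Greedy for the log-Vendi score. Suppose that the features have dimension $d$, every generator has Rényi kernel entropy (RKE) mode count at least $D$, and each generator is initially sampled $M\ge1$ times. For a fixed number of generators and $D+M\le d/\log^4d$, the worst-case regret after $T$ rounds is

$$\widetilde\Theta\Big(\min\Big\{T,\ d+\frac{T}{\sqrt{D+M}}\Big\}\Big).$$

Thus $D$ modes are worth as much as $D$ warm-start samples. Up to logarithms, Mixture-Greedy is minimax optimal until the horizon $d\sqrt{D+M}$, and a UCB bonus improves on it afterwards. The exploration comes from the finite-sample bias of the empirical score, which makes the algorithm behave like a Pólya urn. For the RKE score, the same mechanism gives Mixture-Greedy a polynomial advantage over Mixture-UCB at moderate horizons.

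## 1 Introduction

Pretrained generative models are now plentiful, and querying them is expensive. A user with $m$ candidate generators must therefore learn which ones are useful while paying for each sample. Hu et al. (2025) treated this task as a multi-armed bandit. Rezaei et al. (2025) showed that a mixture of generators can score higher than each of its components when the score rewards diversity. Their Mixture-UCB algorithm learns the best mixture by adding an upper confidence bound (UCB) bonus to the empirical score.

Dibaei Nia and Farnia (2026) reported that deleting this bonus improves performance. They attributed the success of the resulting rule, Mixture-Greedy, to the position of the optimum: if every generator has positive optimal weight, then accurate estimates keep every generator in use. This argument needs the estimates to be accurate from the first round. For log-Vendi, the weight floor in their proof is exponentially small in the feature dimension, and the required warm start is exponentially large. In their experiments, however, two initial samples per generator suffice.

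We ask what Mixture-Greedy achieves with no such help. We allow a single initial sample per generator and assume nothing about the optimal mixture. Besides the feature dimension $d$, our bounds involve one property of the instance: the smallest RKE mode count $D$ of an individual generator.

The mechanism can be seen in an idealized case. Suppose that generator $i$ has produced $n_i$ of the $N$ samples seen so far, and that all $N$ feature vectors are orthogonal. The empirical log-Vendi score of the weights $\alpha$ is then

$$\log N-\mathrm{KL}(\alpha\,\|\,n/N).$$

Mixture-Greedy therefore picks generator $i$ with probability $n_i/N$. This is a Pólya urn, in which every color keeps a positive share. We prove that enough of this behavior survives for about $D$ rounds, whatever the generators are. We then show that, in the worst case, this is all the exploration that the algorithm receives.

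Our contributions are:

- Proving an urn inequality for the Vendi and RKE scores, which shows that Mixture-Greedy draws about $D$ samples from every generator (Theorem 1).
- Determining the worst-case log-Vendi regret of Mixture-Greedy up to logarithms (Theorems 2 and 3), and with it the horizon at which a bonus starts to help (Corollary 1).
- Separating Mixture-Greedy from Mixture-UCB for the RKE score, in the direction observed experimentally (Theorem 4).

## 2 Related Work

**Online selection of generators and mixtures.** The closest work is Dibaei Nia and Farnia (2026), whose algorithm and regret criterion we use. They prove $\widetilde O(\sqrt T)$ regret under interiority conditions and a sufficiently long warm start. Rezaei et al. (2025) analyze Mixture-UCB for quadratic scores, and Weinberger and Yemini (2022) use UCB to find the single arm of largest Shannon entropy. Optimistic algorithms for general concave objectives were given by Agrawal and Devanur (2014) and Berthet and Perchet (2017).

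**Greedy bandits and sources of free exploration.** In ordinary bandits, greedy play has linear worst-case regret after any fixed warm start (Banihashem et al., 2023). Slivkins et al. (2025) characterize its failure for finite reward structures. Greedy play can succeed because of diverse contexts (Bastani et al., 2021; Kannan et al., 2018), many arms (Bayati et al., 2020), or a KL penalty toward a fixed reference policy (Wang et al., 2026). Our setting has none of these. The KL term above is an estimation error, and its reference point moves with the sample counts.

**Bias of empirical entropy.** Plug-in entropy is biased downward (Miller, 1955; Paninski, 2003), and Farnia et al. (2026) study this effect for the Vendi score. We use the bias as a source of exploration. Our lower bound for arbitrary algorithms adapts the moment-matching method for entropy estimation (Valiant and Valiant, 2011; Wu and Yang, 2016). Our urn estimate follows the classical comparison of urns with branching processes (Athreya and Karlin, 1968).

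## 3 Preliminaries

### 3.1 Kernel-based diversity scores

Let $k(x,y)=\langle\phi(x),\phi(y)\rangle$ be a kernel with $\phi(x)\in\mathbb R^d$, where $d\ge2$. For $m\ge2$ generators with distributions $P_1,\dots,P_m$, put

$$S_i=\mathbb E_{X\sim P_i}[\phi(X)\phi(X)^\top],\qquad S_\alpha=\sum_i\alpha_iS_i .$$

**Assumption 1 (Unit features).** $\|\phi(x)\|_2=1$ for every $x$.

For $\alpha$ in the simplex $\Delta_m$, the matrix $S_\alpha$ is then a density matrix, that is, positive semidefinite with unit trace. Write $H(S)=-\mathrm{Tr}(S\log S)$. The Vendi score of the mixture is $e^{H(S_\alpha)}$ (Friedman and Dieng, 2023), and its RKE mode count is $1/\mathrm{Tr}(S_\alpha^2)$ (Jalali et al., 2023). The corresponding losses are

$$F_{\rm NLV}(\alpha)=-H(S_\alpha),\qquad F_{\rm RKE}(\alpha)=\mathrm{Tr}(S_\alpha^2).$$

**Assumption 2 (Mode count).** $\mathrm{Tr}(S_i^2)=\mathbb E_{X,X'\sim P_i}[k(X,X')^2]\le1/D$ for every $i$, where $D\ge1$.

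Every instance satisfies this with $D=1$. The condition concerns each generator separately, so the generators may overlap arbitrarily or coincide.

### 3.2 Mixture bandits and regret

The learner starts with $M\ge1$ samples from each generator. In round $t$ it chooses $\alpha_t\in\Delta_m$, draws $I_t\sim\alpha_t$, and receives a sample from $P_{I_t}$. Let $n_i(t)$ be the number of samples of generator $i$ after round $t$. For a loss $F$ with minimizer $\alpha^\star$, the regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\big(F(\alpha_t)-F(\alpha^\star)\big).$$

Let $\widehat S_i$ be the empirical version of $S_i$, and let $\widehat S_\alpha=\sum_i\alpha_i\widehat S_i$. **Mixture-Greedy** plays an exact minimizer of the loss with $\widehat S_\alpha$ in place of $S_\alpha$. Ties may be broken by any rule based on the history.

We write $c,C$ for positive absolute constants that may change between occurrences. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $m$ and of logarithms of the parameters.

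## 4 Methodology: Mixture-Greedy as a perturbed Pólya urn

Fix a round. Let $n_i$ be the current counts, let $N=\sum_in_i$, and let $X_{i,u}$ be the $u$th sample of generator $i$. Define the average similarity between distinct samples by

$$C_{ij}=\frac1{n_in_j}\sum_{\substack{u\le n_i,\ v\le n_j\\ (i,u)\ne(j,v)}}k(X_{i,u},X_{j,v})^2 .$$

For fixed counts, its mean is at most $\mathrm{Tr}(S_iS_j)$, which is at most $1/D$ by Cauchy–Schwarz. Also,

$$\mathrm{Tr}(\widehat S_i\widehat S_j)=C_{ij}+\mathbf 1\{i=j\}/n_i. \tag{1}$$

**Theorem 1 (Urn exploration).** Under Assumptions 1–2, run Mixture-Greedy for $F_{\rm NLV}$ or $F_{\rm RKE}$ with any $M\ge1$. The feature space may be infinite-dimensional.

(a) In every round, the chosen weights satisfy, for every $i$,
$$\alpha_i\ \ge\ n_i\Big(\frac1N-\max_jC_{ij}\Big).$$

(b) For all $i$, all $t\ge0$ and all $s>0$,
$$\mathbb P\big(n_i(t)\le s\big)\le\varepsilon_t\,s,\qquad \varepsilon_t:=2em\Big(\frac1{t+m}+\frac{4m\log^2(eD)}{D}\Big).$$

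*Proof.* See Appendix A.

Part (a) is deterministic. It says that the weights stay nearly as large as the urn weights $n_i/N$ until $N$ approaches the reciprocal of the average similarity. By part (b), after $D$ rounds every generator has $\widetilde\Omega(\delta D)$ samples with probability $1-\delta$. This includes generators whose optimal weight is zero.

## 5 Implicit exploration and worst-case regret

Sections 5.1–5.3 concern $F_{\rm NLV}$. Put $\ell=\log\big(d(T+mM)\big)$.

### 5.1 Log-Vendi: diversity replaces the warm start

**Theorem 2 (Upper bound for Mixture-Greedy).** Under Assumptions 1–2, for every $1\le M\le d$ and $T\ge1$,

$$\mathbb E\,\mathrm{Reg}_T\ \le\ Cm^2\ell^{5/2}\Big(d+\frac{T}{\sqrt{D+M}}\Big).$$

*Proof.* See Appendix B.

Uniform accuracy of the empirical score cannot give this bound, because the score of a generator with $D$ samples may still have bias of order one. We use the optimality condition at the played weights instead. There the bias costs $\widetilde O(d\sum_i\alpha_i/n_i)$ per round, which sums to $\widetilde O(d)$. A neglected generator costs only its sampling noise $\widetilde O(n_i^{-1/2})$, and Theorem 1 controls that.

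### 5.2 Log-Vendi: a matching lower bound

**Theorem 3 (Lower bound for Mixture-Greedy).** There is an absolute constant $D_0$ with the following property. For every integer $D\ge D_0$ and every $d\ge2D\log^3D$, there are two generators satisfying Assumptions 1–2 on which, for all $M\le D$ and $T\ge D\log^{13}D$,

$$\mathbb E\,\mathrm{Reg}_T\ \ge\ \frac{c\,T}{\sqrt D\,\log^8D}.$$

*Proof.* See Appendix C.1.

The two generators have almost the same covariance, but their plug-in entropies have different biases. With constant probability, the more biased generator stops being sampled after $\widetilde O(D)$ draws. A true advantage of size $\widetilde\Theta(D^{-1/2})$ then goes unnoticed.

### 5.3 The horizon at which a bonus starts to help

We compare these bounds with two benchmarks.

**Proposition 1 (Benchmarks).**

(a) Let $\Gamma=64\sqrt m\,\ell^{3/2}$. Under Assumption 1, the rule that maximizes $H(\widehat S_\alpha)+\Gamma\sum_i\alpha_i/\sqrt{n_i}$ has $\mathbb E\,\mathrm{Reg}_T\le Cm^2\ell^2(d+\sqrt T)$.

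(b) Let $d$ be sufficiently large and $D,M\le d/5$. For every algorithm and every $T$, some pair of generators satisfying Assumptions 1–2 has $\mathbb E\,\mathrm{Reg}_T\ge c\min\{T,d\}/\log^6d$.

*Proof.* See Appendices B and C.2.

Let $\mathcal R_T^{\rm greedy}$ be the supremum of the expected regret of Mixture-Greedy over instances with at most $m$ generators that satisfy Assumptions 1–2. Let $\mathcal R_T^\star$ be the infimum of the same quantity over all algorithms with the same warm start.

**Corollary 1 (Critical horizon).** Let $d$ be sufficiently large and $D+M\le d/\log^4d$. Then

$$\mathcal R_T^{\rm greedy}=\widetilde\Theta\Big(\min\Big\{T,\ d+\frac T{\sqrt{D+M}}\Big\}\Big).$$

With $T^\star=d\sqrt{D+M}$,

$$\frac{\mathcal R_T^{\rm greedy}}{\mathcal R_T^\star}=\begin{cases}\widetilde O(1),&T\le T^\star,\\[2pt] \widetilde\Omega\big(\sqrt{T/T^\star}\big),&T\ge T^\star.\end{cases}$$

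*Proof.* See Appendix C.3.

**Remark 1.** Take $M=1$. For bounded $D$, Mixture-Greedy has linear worst-case regret, as classical bandit theory suggests. For $D$ of order $d/\log^4d$, it is optimal up to logarithms for about $d^{3/2}$ rounds.

### 5.4 RKE: a separation from Mixture-UCB

For the RKE loss, Mixture-UCB (Rezaei et al., 2025, Algorithm 1) starts with $M=1$ and minimizes $\mathrm{Tr}(\widehat S_\alpha^2)-b^\top\alpha$, where

$$b_i=\sqrt{2\beta\log N/n_i}+1/n_i .$$

We take $\beta\ge4$, as in their regret theorem. Under Assumption 2, every policy has RKE regret at most $T/D$.

**Theorem 4 (Separation for RKE).** Let $M=1$, and allow any feature dimension.

(a) Under Assumptions 1–2, Mixture-Greedy has $\mathbb E\,\mathrm{Reg}_T\le Cm^3\log^2(eDT)\,(1+TD^{-5/4})$.

(b) For every integer $D$, there are two generators satisfying Assumptions 1–2 on which Mixture-UCB has $\mathbb E\,\mathrm{Reg}_T\ge cT/D$ whenever $C\le T\le cD^2$.

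*Proof.* See Appendix D.

For $D^{5/4}\le T\le cD^2$, deleting the bonus therefore reduces worst-case regret by a factor $\widetilde\Omega(D^{1/4})$.

## 6 Conclusion and Limitations

Mixture-Greedy explores even when the optimal mixture lies on the boundary of the simplex. The bias of its empirical score produces an urn process, and the mode count of the generators determines how long that process lasts. For log-Vendi, this accounts for the worst-case regret up to logarithms.

These are statements about scaling. The logarithmic factors are too large to predict a particular experiment, and the dependence on $m$ is not optimized. Corollary 1 leaves open the range in which $D$ is within a polylogarithmic factor of $d$. We do not claim that Theorem 4(a) is tight, and Theorem 4(b) concerns the published bonus without rescaling. We do not treat the Fréchet distance or added fidelity terms.

## Appendix A. Proofs for Section 4

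### A.1 Conventions and standard tools

We draw an infinite i.i.d. *list* for each generator in advance, and its $n$th query returns the $n$th entry. The algorithm's randomization is independent of the lists. We write $\widehat S_i(n)$ for the empirical covariance of the first $n$ entries.

For $W\succ0$ and symmetric $X,Y$, the Bogoliubov–Kubo–Mori inner product is

$$\langle X,Y\rangle_W=\int_0^\infty\mathrm{Tr}\big[X(W+sI)^{-1}Y(W+sI)^{-1}\big]ds=\frac{d}{du}\Big|_{u=0}\mathrm{Tr}\big[X\log(W+uY)\big].$$

Its norm is $\|\cdot\|_W$. The integral gives the following two facts.

**(P1)** $\langle X,Y\rangle_W\ge0$ if $X,Y\succeq0$. Moreover, $\langle X,W\rangle_W=\mathrm{Tr}X$ and $\langle X,I\rangle_W=\mathrm{Tr}(XW^{-1})$.

**(P2)** If $0\prec W\preceq\kappa W'$, then $\|X\|_{W'}^2\le\kappa\|X\|_W^2$.

We also use Klein's inequality, and the operator monotonicity and concavity of the logarithm (Carlen, 2010). For a density matrix $B$ and $W,Y\succ0$, they give:

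**(P3)** $H(B)\le-\mathrm{Tr}(B\log W)+\mathrm{Tr}W-1$.

**(P4)** $-\mathrm{Tr}(B\log Y)\ge-\mathrm{Tr}(B\log W)+1-\langle B,Y\rangle_W$.

The probabilistic tools are as follows.

**(P5) Azuma–Hoeffding.** A sum of martingale differences with conditional ranges of lengths $c_u$ exceeds $(L\sum_uc_u^2)^{1/2}$ with probability at most $e^{-2L}$.

**(P6) Matrix Chernoff** (Tropp, 2012). Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\rho$. If $\mathbb EY\preceq\mu I$ and $u\ge\mu$, then $\mathbb P(\|Y\|_{\rm op}\ge u)\le d(e\mu/u)^{u/\rho}$. If $\mathbb EY=I$ and $0<\eta\le1$, then $\mathbb P(\|Y-I\|_{\rm op}\ge\eta)\le2de^{-\eta^2/(3\rho)}$.

**(P7) Hilbert-space Hoeffding** (Pinelis, 1994). The mean of $n$ independent centered vectors of norm at most $\rho$ has norm at least $u$ with probability at most $2e^{-nu^2/(2\rho^2)}$.

Finally, sample means and U-statistics are reverse martingales (Serfling, 1980, Chapter 5), so Doob's maximal inequalities apply to them.

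### A.2 Optimality conditions and the urn inequality

**Lemma 1.** Let $b\in\mathbb R^m$, let $\alpha$ maximize $H(\widehat S_\alpha)+b^\top\alpha$ over $\Delta_m$, and put $A=\widehat S_\alpha$. For every $i$ and every $\theta\in(0,1)$,

$$-\mathrm{Tr}\big[\widehat S_i\log(A+\theta I)\big]+b_i\le H(A)+b^\top\alpha .$$

*Proof.* Let $A_\theta=(1-\theta)A+\theta\widehat S_i$, so that $A_\theta\preceq A+\theta I$. For $\epsilon>0$, (P3) and operator monotonicity give

$$H(A_\theta)\ge-\mathrm{Tr}[A_\theta\log(A_\theta+\epsilon I)]\ge(1-\theta)(H(A)-d\epsilon)-\theta\,\mathrm{Tr}[\widehat S_i\log(A+(\theta+\epsilon)I)].$$

Optimality gives $H(A_\theta)+\theta(b_i-b^\top\alpha)\le H(A)$. Combine the two inequalities, let $\epsilon\to0$, and divide by $\theta$. ∎

**Proof of Theorem 1(a).** Work in the span of the $N$ observed features, and put $A=\widehat S_\alpha$.

For $F_{\rm NLV}$, apply Jensen's inequality to the spectral measure of $A$ with respect to $\widehat S_i$, and then use Lemma 1:

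$$-\log\big(\mathrm{Tr}(\widehat S_iA)+\theta\big)\le-\mathrm{Tr}[\widehat S_i\log(A+\theta I)]\le H(A)\le\log N .$$

Letting $\theta\to0$ gives $\mathrm{Tr}(\widehat S_iA)\ge1/N$. For $F_{\rm RKE}$, first-order optimality gives $\mathrm{Tr}(\widehat S_iA)\ge\mathrm{Tr}(A^2)\ge1/N$.

In both cases, (1) yields $\alpha_i/n_i+\sum_j\alpha_jC_{ij}\ge1/N$, which implies the claim. ∎

### A.3 Growth of the sample counts

**Proof of Theorem 1(b).** Fix $i$. Let $Z$ be the supremum of $\max_jC_{ij}$ over all count vectors. It depends only on the lists.

*Step 1: the mean of $Z$.* Let $\mu\le1$. If $Y\in[0,1]$ satisfies $\mathbb P(Y>u)\le\mu/u$ for all $u>0$, then integration gives

$$\mathbb EY\le\mu\log(e/\mu).\tag{2}$$

For $j\ne i$, put $Y_n=\sup_{n'}\mathrm{Tr}(\widehat S_i(n)\widehat S_j(n'))$. The variable $Y_1$ is the supremum of a nonnegative reverse martingale with mean at most $1/D$. Doob's inequality and (2) give $\mathbb EY_1\le\log(eD)/D$.

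Given list $j$, the variable $Y_n$ is a convex function of $\widehat S_i(n)$, so it is a reverse submartingale. A second application of Doob's inequality and (2) gives $\mathbb E\sup_nY_n\le\log^2(eD)/D$.

For $j=i$, the quantity $C_{ii}$ vanishes when $n_i=1$ and is otherwise at most the U-statistic with kernel $k^2$. One application then suffices. Summing over $j$,

$$\mathbb EZ\le m\log^2(eD)/D. \tag{3}$$

*Step 2: the urn given the lists.* We show that

$$\mathbb P\big(n_i(t)\le s\mid\text{lists}\big)\le2ems\Big(\frac1{t+mM}+4Z\Big). \tag{4}$$

Let $N_1=\min\{t+mM,\lfloor1/(2Z)\rfloor\}$. Suppose first that $N_1<mM$. Then $Z>1/(2mM)$, so the right side of (4) exceeds one for $s\ge M$. The left side vanishes for $s<M$.

Now suppose that $N_1\ge mM$. Let $\nu_N$ be the count of generator $i$ when the total count is $N$. For $mM\le N<N_1$, put $p_N=1/N-Z>0$. By part (a) and Bernoulli's inequality, every $y\in(0,1)$ satisfies

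$$\mathbb E[y^{\nu_{N+1}}\mid\text{lists, past}]\le y^{\nu_N}\big(1-(1-y)p_N\nu_N\big)\le (y')^{\nu_N},\qquad y':=y\big(1-(1-y)p_N\big).$$

The odds of $y'$ and $y$ are related by

$$\frac{y'}{1-y'}=\frac y{1-y}\cdot\frac{1-(1-y)p_N}{1+yp_N}\le\frac{y}{1-y}\cdot\frac1{1+p_N}.$$

Since $1+p_N\ge(1+1/N)(1-Z)$, we also have

$$\prod_{N=mM}^{N_1-1}(1+p_N)\ge\frac{N_1}{mM}(1-N_1Z)\ge\frac{N_1}{2mM}.$$

Iterate backward from $y=s/(s+1)$, whose odds equal $s$. This gives $\mathbb E[y^{\nu_{N_1}}\mid\text{lists}]\le y_0^M$, where $y_0$ has odds $o\le2mMs/N_1$. Now $y_0^M=(1+1/o)^{-M}\le o/M$ and $y^{-s}\le e$. Markov's inequality therefore gives

$$\mathbb P(\nu_{N_1}\le s\mid\text{lists})\le2ems/N_1 .$$

We have $n_i(t)\ge\nu_{N_1}$ and $1/N_1\le1/(t+mM)+4Z$, which proves (4). Taking expectations and using (3) finishes the proof. ∎

## Appendix B. Proofs for Section 5: upper bounds

For a count vector $n$, write $\omega(\alpha)=\sum_i\alpha_i/\sqrt{n_i}$.

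**Lemma 2 (Regret in one round).** Under Assumption 1, the following holds with probability at least $1-1/(dT)$. For all count vectors with $N\le T+mM$, all $b\in\mathbb R^m$, and every maximizer $\alpha$ of $H(\widehat S_\alpha)+b^\top\alpha$,

$$H(S_{\alpha^\star})-H(S_\alpha)\le56\,m\ell d\sum_i\frac{\alpha_i}{n_i}+\Gamma\big(\omega(\alpha)+\omega(\alpha^\star)\big)+b^\top(\alpha-\alpha^\star).$$

*Proof.* Write $S_\star=S_{\alpha^\star}$, $\widehat S_\star=\widehat S_{\alpha^\star}$, $A=\widehat S_\alpha$ and $L=4m\ell$.

*Step 1: a reference matrix.* Round the weights up to $\bar\alpha_i=\lceil N\alpha_i\rceil/N$, and define

$$\tau=\sum_i\bar\alpha_i-1,\qquad q_{\max}=\max_i\frac{\bar\alpha_i}{n_i},\qquad\lambda=Lq_{\max},\qquad W=\tfrac12(S_{\bar\alpha}+S_\star)+\lambda I .$$

Since $\max_i\alpha_i/n_i\ge1/N$, we have

$$1/N\le q_{\max}\le2\max_i\alpha_i/n_i,\qquad 0\le\tau\le m/N\le\lambda,\qquad \mathrm{Tr}W-1=d\lambda+\tau/2 .$$

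*Step 2: a deterministic inequality.* Average Lemma 1 over $i$ with weights $\alpha_i^\star$. Apply (P4) on the left and (P3) on the right, and let $\theta\to0$. Since $A\preceq\widehat S_{\bar\alpha}$, (P1) then gives

$$\mathrm{Tr}[(A-\widehat S_\star)\log W]+1\le\langle\widehat S_\star,\widehat S_{\bar\alpha}\rangle_W+(\mathrm{Tr}W-1)+b^\top(\alpha-\alpha^\star).$$

For the population matrices, apply (P3) to $S_\star$, and apply (P4) with $B=S_\alpha$ and $Y\to S_\alpha$:

$$H(S_\star)-H(S_\alpha)\le\mathrm{Tr}[(S_\alpha-S_\star)\log W]+(\mathrm{Tr}W-1)-1+\|S_\alpha\|_W^2 .$$

By (P1) and $S_{\bar\alpha}+S_\star\preceq2W$,

$$\|S_\alpha\|_W^2\le\|S_{\bar\alpha}\|_W^2\le2+2\tau-\langle S_\star,S_{\bar\alpha}\rangle_W .$$

These three inequalities combine to give

$$H(S_\star)-H(S_\alpha)\le5d\lambda+b^\top(\alpha-\alpha^\star)+\Xi_1+\Xi_2, \tag{5}$$

where

$$\Xi_1=\sum_i(\alpha_i^\star-\alpha_i)\,\mathrm{Tr}[(\widehat S_i-S_i)\log W],\qquad \Xi_2=\langle\widehat S_\star,\widehat S_{\bar\alpha}\rangle_W-\langle S_\star,S_{\bar\alpha}\rangle_W .$$

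*Step 3: concentration for a fixed pair $(n,\bar\alpha)$.* The matrix $W$ is now deterministic. Its condition number is at most $2+1/\lambda\le e^\ell$, so $\phi^\top(\log W)\phi$ has range at most $\ell$. By (P5), outside an event of probability $2me^{-2L}$,

$$\big|\mathrm{Tr}[(\widehat S_i-S_i)\log W]\big|\le\ell\sqrt{L/n_i}\quad\text{for all }i .$$

Hence $\Xi_1\le\ell\sqrt L\,(\omega(\alpha)+\omega(\alpha^\star))$.

To bound $\Xi_2$, list the features as $\phi_1,\dots,\phi_N$ in a fixed order, and put $\xi_u=\phi_u\phi_u^\top$. If sample $u$ belongs to generator $i$, set $a_u=\alpha_i^\star/n_i$ and $q_u=\bar\alpha_i/n_i$. Then

$$\|a\|_2\le\omega(\alpha^\star),\qquad\|q\|_2\le\omega(\alpha)+\sqrt m/N\le2\omega(\alpha),$$

where the last step uses $\sqrt m/N\le N^{-1/2}\le\omega(\alpha)$.

Let $B_u^-=\sum_{v<u}q_v\xi_v$ and $B_u^+=\sum_{v>u}q_v\xi_v$. Since $B_u^-+B_u^+\preceq\widehat S_{\bar\alpha}$, (P1) gives

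$$\Xi_2\le\sum_ua_uq_u\|\xi_u\|_W^2+\sum_{\pm}\sum_ua_u\langle\xi_u-\mathbb E\xi_u,B_u^\pm\rangle_W+\sum_uq_u\langle S_\star,\xi_u-\mathbb E\xi_u\rangle_W .$$

We bound the three terms using five events, each with failure probability at most $e^{-2L}$.

- **First term.** By (P1), $q_u\|\xi_u\|_W^2\le q_{\max}\phi_u^\top W^{-1}\phi_u\le1$. The mean of the term is at most $q_{\max}\mathrm{Tr}(S_\star W^{-1})\le2d\lambda$. By (P5), the term is at most $2d\lambda+\sqrt L\|a\|_2$.

- **Second term.** Apply (P6) to $W^{-1/2}\widehat S_{\bar\alpha}W^{-1/2}$ with $\rho=1/L$ and $\mu=2$. This gives $\widehat S_{\bar\alpha}\preceq15W$, except with probability $de^{-15L}\le e^{-2L}$. The variables
$$a_u\langle\xi_u-\mathbb E\xi_u,B_u^-\rangle_W\,\mathbf 1\{B_u^-\preceq15W\}$$
are martingale differences with conditional ranges at most $15a_u$. The same holds for $B_u^+$ in the reverse order. All indicators equal one when $\widehat S_{\bar\alpha}\preceq15W$. Two applications of (P5) bound the term by $30\sqrt L\|a\|_2$.

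- **Third term.** Since $0\le\langle S_\star,\xi_u\rangle_W\le2$, (P5) bounds it by $2\sqrt L\|q\|_2$.

Substitute these bounds in (5). The claimed inequality follows from $7d\lambda\le56m\ell d\sum_i\alpha_i/n_i$ and $\Gamma=32\ell\sqrt L$.

*Step 4: the union bound.* All the events depend on $\alpha$ only through $\bar\alpha$. There are at most $(T+mM+1)^{2m}\le e^{2m\ell}$ pairs $(n,\bar\alpha)$. The total failure probability is at most $(2m+5)e^{-6m\ell}\le1/(dT)$. ∎

**Proof of Theorem 2 and Proposition 1(a).** Each round has regret at most $\log d$, so the failure event of Lemma 2 contributes at most one to the expectation. For any algorithm, with counts taken before each round,

$$\mathbb E\sum_{t,i}\frac{\alpha_{t,i}}{n_i}=\mathbb E\sum_t\frac1{n_{I_t}}\le m\log(eT),\qquad\mathbb E\sum_t\omega(\alpha_t)=\mathbb E\sum_t\frac1{\sqrt{n_{I_t}}}\le2\sqrt{mT}. \tag{6}$$

With $b_i=\Gamma/\sqrt{n_i}$, the term $\omega(\alpha^\star)$ in Lemma 2 cancels. Then (6) proves Proposition 1(a).

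For Mixture-Greedy we have $b=0$, and it remains to bound $\omega(\alpha^\star)$. By Theorem 1(b),

$$\mathbb E\,n_i(t)^{-1/2}\le\int_0^1\min\{1,\varepsilon_t/u^2\}\,du\le2\sqrt{\varepsilon_t}.$$

We also have $n_i(t)\ge M$ and $D\le d$. Using the first bound when $D\ge M$, and $n_i(t)\ge M$ otherwise, gives

$$\mathbb E\sum_t\omega(\alpha^\star)\le C\sqrt{mT}+\frac{Cm\ell\,T}{\sqrt{D+M}} .$$

Finally, $\sqrt T\le\sqrt{D+M}+T/\sqrt{D+M}$ and $\sqrt{D+M}\le d$. Lemma 2 and (6) now give Theorem 2. ∎

## Appendix C. Proofs for Section 5: lower bounds

### C.1 Proof of Theorem 3

All asymptotic notation in this subsection refers to $D\to\infty$. Set

$$r=\lceil\log^3D\rceil,\qquad p=1/r,\qquad d=(r+1)D,\qquad n_0=r^3d,\qquad\gamma=\sqrt{p/n_0}.$$

Larger dimensions are handled by adding unused coordinates. Take an orthonormal basis $e_1,\dots,e_D,f_1,\dots,f_{rD}$. Let $e$ and $f$ be independent uniform elements of the two groups, and define:

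- **Generator 1:** $\phi=\sqrt{1-p}\,e\pm\sqrt p\,f$, with an independent uniform sign.
- **Generator 2:** $\phi=f$ with probability $p$, and $\phi=e$ otherwise.

Both have the same diagonal covariance $S$. Its eigenvalue is $\sigma_1=(1-p)/D$ on the first group and $\sigma_2=1/(r^2D)$ on the second. In particular, $\mathrm{Tr}(S^2)\le1/D$.

For generator 1, the value $\phi^\top(\log S)\phi$ is constant, $\phi^\top S^{-1}\phi=d$, and

$$\|\phi\phi^\top\|_S^2=\int_0^\infty\Big(\frac{1-p}{\sigma_1+s}+\frac p{\sigma_2+s}\Big)^2ds\le\frac{2(1-p)^2}{\sigma_1}+\frac{2p^2}{\sigma_2}\le4D. \tag{7}$$

**Lemma 3 (Starvation).** On this instance, for large $D$ and any $M\le D$, the event $\mathcal E=\{n_2(t)<2n_0\text{ for all }t\}$ has probability at least $c$.

*Proof.* Write $\|\cdot\|=\|\cdot\|_S$ and $n_*=n_0/\log D$. For counts $n_1,n_2$, put $E_i=\widehat S_i(n_i)-S$. When $\widehat S_i(n_i)\succ0$, put $G_i=\log\widehat S_i(n_i)-\log S$. Note that $\mathrm{Tr}(E_1\log S)=0$.

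*Step 1: a good event for the lists.* We show that, with probability at least $c$, the following hold for all $n_2\in[n_0,2n_0]$:

1. $\mathrm{Tr}(E_2\log S)\ge\gamma$.
2. $S/2\preceq\widehat S_2\preceq2S$ and $\|E_2\|^2\ge1/(4r^3)$.
3. $\|E_1\|^2\le CD\log(Dn_1)/n_1$ for all $n_1\ge1$.
4. $S/2\preceq\widehat S_1\preceq2S$ and $|\mathrm{Tr}(E_2G_1)|\le\gamma/2$ for all $n_1\ge n_*$.
5. $|\mathrm{Tr}(E_1G_2)|\le1/(16r^3)$ for all $\sqrt D\le n_1\le n_*$.

Item 1 will have probability bounded away from zero, and the others will have probability $1-o(1)$.

For item 1, let $V_n$ be the number of $f$-vectors among the first $n$ entries of list 2, minus $np$. Then

$$\mathrm{Tr}(E_2\log S)=-\frac{V_{n_2}}{n_2}\log\frac{\sigma_1}{\sigma_2},\qquad\log\frac{\sigma_1}{\sigma_2}\ge1 .$$

It therefore suffices that $V_n\le-2\sqrt{pn_0}$ throughout $[n_0,2n_0]$. Since $pn_0\to\infty$, the central limit theorem gives $\mathbb P(V_{n_0}\le-4\sqrt{pn_0})\ge c$. Independently, Kolmogorov's inequality gives $\max_n|V_n-V_{n_0}|\le2\sqrt{pn_0}$ on this range with probability at least $3/4$.

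For item 2, generator 2 has $\phi^\top S^{-1}\phi\le r^2D$. By (P6), the matrix bounds fail for each $n_2$ with probability at most $2de^{-r^2/12}$, and these probabilities sum to $o(1)$.

Next, $\chi_n=n\|\widehat S_2(n)-S\|^2$ is Pearson's chi-square statistic for $d$ cells. Its mean is $d-1$, and its variance is at most $2d+\mathrm{Tr}(S^{-1})/n\le3d$ for $n\ge n_0$. The process $n\chi_n-n(d-1)$ is a martingale. By Doob's inequality, it stays within $n_0d/4$ of zero until time $2n_0$, except with probability $O(1/d)$. On this event, $\|E_2\|^2\ge d/(2n_2)\ge1/(4r^3)$.

Item 3 follows from (7) and (P7), with failure probability $(Dn_1)^{-2}$ for each $n_1$.

For item 4, put $\eta=4\sqrt{d\log n_1/n_1}$, which is at most $1/2$. By (P6), $(1-\eta)S\preceq\widehat S_1\preceq(1+\eta)S$, except with probability $2dn_1^{-5}$. Operator monotonicity then gives $\|G_1\|_{\rm op}\le2\eta$. Conditionally on such a list 1, Hoeffding's inequality gives

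$$\mathbb P\big(|\mathrm{Tr}(E_2G_1)|>\gamma/2\big)\le2\exp\Big(-\frac{n_0\gamma^2}{32\eta^2}\Big)=2\exp\Big(-\frac{n_1}{512\,rd\log n_1}\Big)\le2n_1^{-10}.$$

The last step holds because $n_*/(rd\log^2n_*)\to\infty$. These failure probabilities sum to $o(1)$ over $n_1\ge n_*$ and $n_2\in[n_0,2n_0]$.

For item 5, condition on a list 2 that satisfies item 2, so that $\|G_2\|_{\rm op}\le1$. Hoeffding's inequality bounds each failure probability by $2\exp(-\sqrt D/(512r^6))$. There are at most $2n_0^2$ pairs of counts, so the total is $o(1)$.

*Step 2: the greedy weights on the good event.* Let $n_2\in[n_0,2n_0]$ and $R=\|E_1\|^2/\|E_2\|^2$. By items 2 and 3,

$$R\le\frac{Cn_0}{n_1\log^2D}\qquad\text{for }n_1\le D^2. \tag{8}$$

The weight $\alpha_2$ maximizes the concave function $\psi(u)=H(A_u)$, where $A_u=(1-u)\widehat S_1+u\widehat S_2$. Wherever $A_u\succ0$,

$$\psi'(u)=-\mathrm{Tr}[(E_2-E_1)\log A_u],\qquad\psi''(u)=-\|E_2-E_1\|_{A_u}^2 .$$

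When $S/2\preceq\widehat S_i\preceq2S$, (P2) also gives

$$\mathrm{Tr}(E_iG_i)=\int_0^1\|E_i\|^2_{S+uE_i}\,du\in\big[\tfrac12\|E_i\|^2,\ 2\|E_i\|^2\big].$$

Suppose first that $\sqrt D\le n_1<n_*$. By items 1, 2 and 5,

$$\psi'(1)=-\mathrm{Tr}(E_2\log S)-\mathrm{Tr}(E_2G_2)+\mathrm{Tr}(E_1G_2)\le-\tfrac14\|E_2\|^2 .$$

For $u\ge1/2$ we have $A_u\succeq S/4$, so (P2) gives $|\psi''(u)|\le8(1+R)\|E_2\|^2$. Hence $\psi'(u)<0$ whenever $1-u<1/(32(1+R))$. It follows that

$$\alpha_2\le32(1+R)\,\alpha_1. \tag{9}$$

Suppose next that $n_1\ge n_*$. By items 1 and 4,

$$\psi'(0)=-\mathrm{Tr}(E_2\log S)-\mathrm{Tr}(E_2G_1)+\mathrm{Tr}(E_1G_1)\le2\|E_1\|^2-\gamma/2 .$$

If $n_1>D^2$, item 3 makes this negative, so $\alpha_2=0$. If $n_1\le D^2$, then (8) gives $R\le1/32$. Since $A_u\preceq2S$, we have

$$|\psi''(u)|\ge\tfrac12\|E_2-E_1\|^2\ge\tfrac18\|E_2\|^2 .$$

Hence $\alpha_2\le16R\le1/2$, and

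$$\alpha_2\le32R\,\alpha_1. \tag{10}$$

*Step 3: counting the draws.* By (8)–(10), whenever $n_2\in[n_0,2n_0]$ and $n_1\ge\sqrt D$, we have $\alpha_2\le\rho(n_1)\alpha_1$ for a deterministic function $\rho$ with

$$\sum_n\rho(n)\le32n_*+\sum_{n\le D^2}\frac{Cn_0}{n\log^2D}=O\Big(\frac{n_0}{\log D}\Big).$$

Let $U$ count the draws of generator 2 made in such states. Generator 1 is drawn at most once while its count equals $n$. Conditionally on good lists, therefore,

$$\mathbb EU\le\sum_n\rho(n)\,\mathbb E\sum_t\alpha_{t,1}\mathbf 1\{n_1(t-1)=n\}\le\sum_n\rho(n).$$

By Markov's inequality, $U<n_0$ with conditional probability $1-o(1)$.

By Theorem 1(b), $n_1(D)>\sqrt D$ with probability $1-o(1)$. Also, $n_2(D)\le2D<n_0$. When $n_1(D)>\sqrt D$, the count $n_2$ can thus reach $2n_0$ only if $U\ge n_0$. This proves the lemma. ∎

**Completing the proof.** Change generator 2 so that it outputs $f$ with probability $p'=p+\gamma$. Assumption 2 still holds. Write $\mathbb P'$ and $\mathbb E'$ for the new instance.

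The event $\mathcal E$ depends on list 2 only through its first $2n_0$ entries. Cauchy–Schwarz applied to the likelihood ratio of these entries gives

$$\mathbb P(\mathcal E)^2\le\mathbb P'(\mathcal E)\Big(1+\frac{\gamma^2}{p'(1-p')}\Big)^{2n_0}\le e^4\,\mathbb P'(\mathcal E).$$

So $\mathbb P'(\mathcal E)\ge c$.

Let $h$ be the binary entropy function. In the new instance, $H(S_\alpha)=\log D+h(z)+z\log r$, where $z=p+\alpha_2\gamma$. The derivative in $z$ is at least one, so each round has regret at least $\gamma\alpha_{t,1}$. Hence

$$\mathbb E'\,\mathrm{Reg}_T\ge\gamma\,\mathbb E'\,\#\{t\le T:I_t=1\}\ge\gamma\,\mathbb P'(\mathcal E)\,(T-2n_0).$$

Since $n_0=\Theta(D\log^{12}D)$ and $\gamma=\Theta(D^{-1/2}\log^{-15/2}D)$, Theorem 3 follows. ∎

### C.2 Proof of Proposition 1(b)

Let $B=\lfloor d/4\rfloor$. Give each of two generators its own $B$ pairs of basis vectors. Generator $i$ chooses a pair $a$ uniformly and outputs its two vectors with probabilities $p_{i,a}$ and $1-p_{i,a}$. Then $\mathrm{Tr}(S_i^2)\le1/B\le1/D$.

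With $\bar h_i=B^{-1}\sum_ah(p_{i,a})$, the score is

$$H(S_\alpha)=\log B+h(\alpha_1)+\alpha_1\bar h_1+\alpha_2\bar h_2 .$$

Thus $\alpha_i^\star\propto e^{\bar h_i}$, and the regret of $\alpha$ is $\mathrm{KL}(\alpha\|\alpha^\star)\ge2(\alpha_1-\alpha_1^\star)^2$.

Let $J$ be the least even integer with $J\ge\log d$. For $\iota\in\{0,1\}$, let $\pi_\iota$ be the law of $p=(1-\cos\theta)/2$, where $\theta=(2j+\iota)\pi/J$ and $j$ is uniform on $\{1,\dots,J\}$. Under $\pi_\iota$, the mean of $\cos n\theta$ is $(-1)^{\iota n/J}$ if $J$ divides $n$, and zero otherwise. In particular, the two laws have the same moments of degree below $J$.

The Fourier series $\log p=-2\log2-2\sum_{n\ge1}\cos(n\theta)/n$ gives

$$h(p)=2\log2-1-\sum_{n\ge2\text{ even}}\frac{2\cos n\theta}{n(n^2-1)} .$$

Therefore $\delta:=\mathbb E_{\pi_1}h-\mathbb E_{\pi_0}h\ge4/J^3$.

Choose $\iota$ uniformly. Draw all $p_{1,a}$ independently from $\pi_\iota$, and all $p_{2,a}$ independently from $\pi_{1-\iota}$. By Chebyshev's inequality, with probability $1-o(1)$ as $d\to\infty$, the weight $\alpha_1^\star$ is at distance at least $c\delta$ from $1/2$, on the side determined by $\iota$.

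The first $B$ rounds use at most $2B$ entries of each list. The probability that some pair occurs $J$ or more times among these entries is at most $2B\cdot2^J/J!=o(1)$. Otherwise, the likelihood is a product of polynomials of degree below $J$ in the separate variables $p_{i,a}$, and its mean does not depend on $\iota$.

The laws of the observations under $\iota=0$ and $\iota=1$ are therefore at total variation distance $o(1)$. In each round $t\le\min\{T,B\}$, the weight $\alpha_{t,1}$ fails to lie strictly on the correct side of $1/2$ with probability at least $1/2-o(1)$. The average regret over the prior is thus at least $c\delta^2\min\{T,B\}$, and some instance has at least this regret. ∎

### C.3 Proof of Corollary 1

The upper bound follows from Theorem 2 and $\mathrm{Reg}_T\le T\log d$.

For the lower bound, let $D'=\lceil\max\{D,M,D_0\}\rceil$, so that $D'=\Theta(D+M)$ and $d\ge2D'\log^3D'$. Proposition 1(b) gives regret $\widetilde\Omega(\min\{T,d\})$. If $T\ge D'\log^{13}D'$, then Theorem 3 with parameter $D'$ gives regret $\widetilde\Omega(T/\sqrt{D'})$. For smaller $T$, we have $T/\sqrt{D'}\le\min\{T,d\}\log^{13}d$, so the first bound already covers this term.

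For $T\le T^\star$, the greedy regret is $\widetilde O(\min\{T,d\})$, which matches Proposition 1(b). For $T\ge T^\star$, Proposition 1(a) shows that the ratio is, up to the hidden factors, at least

$$\frac{T/\sqrt{D+M}}{d+\sqrt T}\ge\frac12\min\Big\{\frac T{T^\star},\sqrt{\frac T{D+M}}\Big\}\ge\frac12\sqrt{\frac T{T^\star}} .\qquad∎$$

## Appendix D. Proof of Theorem 4: the RKE score

### D.1 Upper bound for Mixture-Greedy

Let $Q_{ij}=\mathrm{Tr}(S_iS_j)$, so that $F_{\rm RKE}(\alpha)=\alpha^\top Q\alpha$. Let $\widehat Q$ be the matrix in (1), and put $V=\max_{i,j}|C_{ij}-Q_{ij}|$. Optimality gives $(\alpha-\alpha^\star)^\top\widehat Q\alpha\le0$. By convexity,

$$F_{\rm RKE}(\alpha)-F_{\rm RKE}(\alpha^\star)\le2(\alpha-\alpha^\star)^\top(Q-\widehat Q)\alpha\le4V+2\sum_i\frac{\alpha_i}{n_i}. \tag{11}$$

Let $V_s$ be the supremum of $V$ over count vectors with $\min_in_i\ge s$. For independent $X\sim P_i$ and $X'\sim P_j$,

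$$\mathbb E\big(\phi(X)^\top S_j\phi(X)\big)^2\le\|S_j\|_{\rm op}Q_{ij}\le D^{-3/2},\qquad\mathbb E\,k(X,X')^4\le1/D .$$

By the variance formula for U-statistics, the one-sample and two-sample U-statistics with kernel $k^2$ and sample size $s\ge2$ have variance at most $C(D^{-3/2}/s+D^{-1}/s^2)$.

The quantity $C_{ij}$ is such a statistic when $i\ne j$. When $i=j$, it is such a statistic multiplied by $1-1/n_i$, which adds an error of at most $1/(Ds)$. Apply Doob's $L^2$ inequality once in each count. For $s\ge s_0:=\lceil2\sqrt D\rceil$, this gives

$$\mathbb EV_s^2\le Cm^2D^{-3/2}/s .$$

By Theorem 1(b) and Cauchy–Schwarz, for the counts after round $t$,

$$\mathbb E\big[V\,\mathbf 1\{s\le\min_in_i(t)<2s\}\big]\le\big(2m\varepsilon_ts\,\mathbb EV_s^2\big)^{1/2}\le Cm^{3/2}\sqrt{\varepsilon_t}\,D^{-3/4}.$$

Sum this over $s=s_0,2s_0,4s_0,\dots$ up to $T+1$. On the remaining event $\min_in_i(t)<s_0$, which has probability at most $m\varepsilon_ts_0$, bound the regret by $1/D$. Together with (6) and (11), this gives

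$$\mathbb E\,\mathrm{Reg}_T\le2m\log(eT)+C\sum_{t=0}^{T-1}\Big(m\varepsilon_tD^{-1/2}+m^{3/2}\log(eT)\sqrt{\varepsilon_t}\,D^{-3/4}\Big).$$

Substituting $\varepsilon_t$ and using $\sqrt T\,D^{-3/4}\le1+TD^{-3/2}$ proves part (a). ∎

### D.2 Lower bound for Mixture-UCB

Let the generators be uniform on disjoint sets of $D$ and $3D$ basis vectors. Then $F_{\rm RKE}(\alpha)=\alpha_1^2/D+\alpha_2^2/(3D)$, and the regret of $\alpha$ is $\frac4{3D}(\alpha_1-\frac14)^2$.

By Doob's inequality, $C_{11}\le10/D$ for all counts with probability at least $0.9$. Work on this event, and let $N\le D^2/400$. Then

$$2\widehat Q_{11}\le2/n_1+20/D\le3/\sqrt{n_1}.$$

If $n_1\le N/3$, then $n_2\ge2n_1$. Once $N$ exceeds an absolute constant, this gives

$$b_1-b_2\ge(1-2^{-1/2})\sqrt{8\log N/n_1}>3/\sqrt{n_1}.$$

Along the simplex, the derivative of the Mixture-UCB objective in $\alpha_1$ is at most $2\widehat Q_{11}-(b_1-b_2)<0$. The algorithm therefore plays $\alpha_1=1$ in every such round, and so $n_1(T)\ge T/3-C$.

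Taking expectations gives $\mathbb E\sum_t\alpha_{t,1}\ge0.3\,T-C$. For $C\le T\le cD^2$, Jensen's inequality yields

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{4T}{3D}\Big(\frac1T\,\mathbb E\sum_t\alpha_{t,1}-\frac14\Big)^2\ge\frac{cT}D .\qquad∎$$
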